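\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Dr}{\mathscr{D}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Index Coding Capacity and Fractional Coloring\\
Using the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arbabjolfaei and Kim expressed the capacity region of an index coding
problem in terms of the fractional chromatic numbers of its confusion
graphs. A short, self-contained proof of their theorem is presented. The
covering theorem behind the earlier arguments is replaced by an explicit
encoder based on one observation: if each of $a$ message blocks carries $b$
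out of $a$ colors, then some $b$ blocks share a color. The known formulas
for the capacity region of two subproblems with no, one-way, or complete
interaction are then deduced without identities for graph products.
\end{abstract}

\section{Introduction}

Consider a sender that holds $n$ messages $\xv=(x_1,\ldots,x_n)$, with
$x_j\in\{0,1\}^{t_j}$, and broadcasts one binary string to $n$ receivers.
Receiver $j\in[1:n]:=\{1,\ldots,n\}$ wants $x_j$ and already has
$x(A_j):=(x_i\colon i\in A_j)$, where $A_j\subseteq[1:n]\setminus\{j\}$.
This \emph{index coding problem} is described by the directed graph $G$ on
$[1:n]$ that has an edge $i\to j$ whenever $i\in A_j$.

For a tuple $\tv=(t_1,\ldots,t_n)$ of nonnegative integers and an integer
$r\ge1$, a $(\tv,r)$ \emph{index code} consists of
\begin{itemize}
\item an encoder that assigns an index $\phi(\xv)\in\{0,1\}^r$ to each
message tuple, and
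\item for each $j$, a decoder that returns $x_j$ from $\phi(\xv)$ and
$x(A_j)$, whatever the value of $\xv$.
\end{itemize}
We call a nonnegative tuple $\Rv=(R_1,\ldots,R_n)$ \emph{achievable} if
$\Rv\le\tv/r$ coordinatewise for some $(\tv,r)$ index code. The achievable
tuples and their limits form the \emph{capacity region} $\Cr$. This region
is compact, since $t_j\le r$ in every code, and it is downward closed:
$\zero\le\Rv'\le\Rv\in\Cr$ implies $\Rv'\in\Cr$.

The problem goes back to Birk and Kol~\cite{BK}. Its formulation as the
coloring of a confusion graph was developed by Bar-Yossef, Birk, Jayram,
and Kol~\cite{BBJK} and by Alon, Hassidim, Lubetzky, Stav, and
Weinstein~\cite{AHLSW}. Arbabjolfaei and Kim~\cite[Th.~1]{AK} showed that
$\Cr$ is determined by the \emph{fractional} chromatic numbers of these
graphs. We give a new proof of their theorem (Theorem~\ref{thm:main}), for
every $G$ and for the whole region.

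The difficulty is to turn a fractional coloring into a code. In~\cite{AK}
this is done by quoting the theorem of McEliece and Posner~\cite{MP} and
Berge and Simonovits~\cite{BS} on the chromatic numbers of disjunctive
powers. The shortest earlier treatments of this step that we know are those
of Alon et al.~\cite[Sec.~2]{AHLSW} and Mazumdar~\cite[Sec.~III]{Mazumdar}.
Both build a codebook by covering all long message tuples with independent
sets, chosen at random or greedily (cf.~Lov\'asz~\cite{Lovasz}), and show
that the number of uncovered tuples drops below one.

Our proof needs no such codebook. The sender cuts the one message tuple it
actually holds into blocks, names a color that several blocks share, says
which blocks these are, and repeats. The pigeonhole principle guarantees
the color, and the cost is read off from a binomial coefficient. The
resulting code wastes at most $\log e$ bits per block in the limit, which
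is negligible for long blocks. Thus the proof uses no covering theorem,
probability, linear programming, or symmetry of the confusion graph.

The ingredients have precedents. Selecting a popular color is the step of
the greedy covering algorithm~\cite{Lovasz}, applied here to a few blocks
rather than to all message tuples. The nearest relative of our estimate is
the analysis of that algorithm for minimum entropy set cover, where
Halperin and Karp~\cite{HK} proved a constant additive loss and Cardinal,
Fiorini, and Joret~\cite{CFJ} reduced it to $\log e$. Removing a constant
loss by passing to products is the familiar tensor power trick. We have not
seen these ideas used before to prove Theorem~\ref{thm:main}.

Section~\ref{sec:prelim} gives the definitions, and
Section~\ref{subsec:main} proves the theorem. Section~\ref{subsec:struct}
recovers the decomposition results of~\cite{AK} and of Tahmasbi, Shahrasbi,
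and Gohari~\cite{TSG}. (These were later extended to generalized
lexicographic products by typicality arguments~\cite{AK2}; we do not treat
that extension.) All logarithms are binary, and $e=2.718\ldots$ is Euler's
number.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Confusion Graphs}

Message tuples $\xv$ and $\zv$ of lengths $\tv$ are \emph{confusable at
receiver $j$} if $x(A_j)=z(A_j)$ but $x_j\ne z_j$. The \emph{confusion
graph} $\Gamma_\tv=\Gamma_\tv(G)$ has these message tuples as its vertices
and joins each pair that is confusable at one or more receivers.

By cutting every message into $k$ equal pieces, we regard a message tuple
of lengths $k\tv$ as a sequence $\xv^{(1)},\ldots,\xv^{(k)}$ of vertices of
$\Gamma_\tv$, called its \emph{blocks}. Each receiver has its usual side
information about every block.

\subsection{Graph Coloring}

An \emph{$(a,b)$ coloring} of a graph $\Gamma$ gives each vertex $v$ a set
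$L(v)$ of $b$ colors, taken from a palette of size $a$, so that adjacent
vertices get disjoint sets. Let $\chi^{(b)}(\Gamma)$ be the least $a$ for
which there is one. As in~\cite{AK}, the \emph{fractional chromatic number}
is
\[
\chi_f(\Gamma)=\lim_{b\to\infty}\frac{\chi^{(b)}(\Gamma)}{b}
=\inf_{b\ge1}\frac{\chi^{(b)}(\Gamma)}{b};
\]
the two expressions agree by subadditivity in $b$. If $\tv\ne\zero$, then
$\Gamma_\tv$ has an edge, and so $\log\chi_f(\Gamma_\tv)\ge1$.

Codes and colorings are related as follows.

\begin{lemma}
\label{lem:color}
\textup{(a)} The encoder of a $(\tv,r)$ index code is a $(2^r,1)$ coloring
of $\Gamma_\tv$.

\textup{(b)} Given an $(a,b)$ coloring of $\Gamma_\tv$, receiver $j$ can
find $x_j$ from $x(A_j)$ and any one color of $\xv$.
\end{lemma}

\begin{IEEEproof}
(a) If two tuples confusable at $j$ had the same index, decoder $j$ would
err on one of them. (b) Two tuples that share a color are not adjacent. So
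if they agree on $A_j$, they agree at $j$.
\end{IEEEproof}

\section{Main Results}

\subsection{Capacity Region via the Pigeonhole Principle}
\label{subsec:main}

We begin with a code that comes within a constant number of bits per block
of the target.

\begin{proposition}
\label{prop:code}
For every index coding problem $G$ and every $\tv\ne\zero$,
\[
\frac{\tv}{\log\chi_f(\Gamma_\tv)+\log e}\in\Cr.
\]
\end{proposition}

\begin{IEEEproof}
Fix an $(a,b)$ coloring of $\Gamma_\tv$ with $a=\chi^{(b)}(\Gamma_\tv)$,
and consider a message tuple of $a+mb$ blocks, all initially
\emph{pending}. The sender performs the following step $m$ times.
\begin{quote}
The first $a$ pending blocks carry $ab$ colors in total, counted with
multiplicity, so one of the $a$ colors occurs in at least $b$ of them.
Announce this color and the positions of $b$ such blocks among the $a$.
These $b$ blocks are no longer pending.
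\end{quote}
The sender then transmits the remaining $a$ blocks uncoded.

Every receiver knows from the earlier announcements which blocks are
pending, and by Lemma~\ref{lem:color}(b) it decodes its part of each
announced block. An announcement takes
\[
\ell=\left\lceil\log\left(a\binom{a}{b}\right)\right\rceil
\]
bits, so this is an $\bigl((a+mb)\tv,\ m\ell+a\sum_jt_j\bigr)$ index code.
Letting $m\to\infty$ gives $b\tv/\ell\in\Cr$. Since
$\binom{a}{b}\le a^b/b!\le(ea/b)^b$,
\[
\frac{\ell}{b}\le\log\frac{a}{b}+\log e+\frac{\log(2a)}{b}.
\]
As $b\to\infty$, we have $a/b\to\chi_f(\Gamma_\tv)$ and the last term
vanishes. The claim follows because $\Cr$ is closed and downward closed.
\end{IEEEproof}

The loss $\log e$ is the same for every $\tv$, so longer blocks remove it.

\begin{theorem}[{Arbabjolfaei and Kim~\cite[Th.~1]{AK}}]
\label{thm:main}
For every index coding problem $G$, the capacity region $\Cr$ equals the
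closure of the set of nonnegative tuples $\Rv$ that satisfy
\begin{equation}
\label{eq:region}
R_j\le\frac{t_j}{\log\chi_f(\Gamma_\tv(G))},\quad j\in[1:n],
\end{equation}
for some length tuple $\tv\ne\zero$.
\end{theorem}

(For $\tv=\zero$ the ratio in~\eqref{eq:region} is undefined.)

\begin{IEEEproof}
\emph{Achievability.} Given an $(a,b)$ coloring $L$ of $\Gamma_\tv$, assign
to each tuple of $k$ blocks the set
$L(\xv^{(1)})\times\cdots\times L(\xv^{(k)})$. Two tuples that are
confusable at receiver $j$ are confusable in any block where their $j$th
messages differ, so their sets are disjoint. This is therefore an
$(a^k,b^k)$ coloring of $\Gamma_{k\tv}$, and hence
$\chi_f(\Gamma_{k\tv})\le\chi_f(\Gamma_\tv)^k$. Applying
Proposition~\ref{prop:code} to $k\tv$, we obtain
\[
\frac{k\tv}{k\log\chi_f(\Gamma_\tv)+\log e}\in\Cr.
\]
Letting $k\to\infty$ shows that every nonnegative $\Rv$
satisfying~\eqref{eq:region} lies in the closed set $\Cr$.

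\emph{Converse.} A nonzero achievable tuple satisfies $\Rv\le\tv/r$ for
some $(\tv,r)$ index code with $\tv\ne\zero$. Lemma~\ref{lem:color}(a)
gives $\log\chi_f(\Gamma_\tv)\le r$, which implies~\eqref{eq:region}. The
zero tuple satisfies~\eqref{eq:region} trivially. Now take closures.
\end{IEEEproof}

The explicit encoder has a price in speed of convergence. For fixed $G$ and
$\tv$, random covering encodes $k$ blocks in
$k\log\chi_f(\Gamma_\tv)+O(\log k)$ bits (cf.~\cite[Th.~1.1]{AHLSW}). Our
argument does not give this error term, which plays no role in
Theorem~\ref{thm:main}.

\subsection{Capacity Region via Restrictions of the Encoder}
\label{subsec:struct}

Split the vertices of $G$ into two nonempty sets. Let $G_1$ and $G_2$ be
the induced subgraphs, with capacity regions $\Cr_1$ and $\Cr_2$, and write
$\xv=(\xv_1,\xv_2)$ and $\tv=(\tv_1,\tv_2)$ accordingly. The next statement
includes the case of no edges between the two
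parts~\cite[Prop.~3]{AK}.

\begin{theorem}[{Tahmasbi, Shahrasbi, and Gohari~\cite[Th.~2]{TSG}}]
\label{thm:oneway}
Suppose that no edge of $G$ leads from $G_2$ to $G_1$. Then $\Cr$ equals
\[
\Dr:=\bigcup_{\alpha\in[0,1]}\alpha\Cr_1\times(1-\alpha)\Cr_2.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Take $(\tv_i,r_i)$ codes for $G_i$, $i=1,2$, and a
rational $\alpha=p/q\in[0,1]$. Using the first code $pr_2$ times and the
second $(q-p)r_1$ times takes $qr_1r_2$ bits and achieves
$(\alpha\tv_1/r_1,(1-\alpha)\tv_2/r_2)$. Passing to limits gives
$\Dr\subseteq\Cr$.

\emph{Converse.} Since $\Dr$ is compact and downward closed, it is enough
to show that $\tv/r\in\Dr$ for each $(\tv,r)$ code for $G$. Let $\phi$ be
its encoder, let
\[
L(\xv_1)=\{\phi(\xv_1,\xv_2)\colon\xv_2\text{ arbitrary}\},
\]
and let $b=|L(\xv_1^*)|$ be the smallest size of these sets.

Receivers in $G_1$ have no side information about $\xv_2$. Hence, if
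$\xv_1$ and $\zv_1$ are confusable for $G_1$, then $(\xv_1,\xv_2)$ and
$(\zv_1,\zv_2)$ are confusable for $G$ for all $\xv_2$ and $\zv_2$, so that
$L(\xv_1)\cap L(\zv_1)=\emptyset$. Keeping $b$ elements of each set yields
a $(2^r,b)$ coloring of $\Gamma_{\tv_1}(G_1)$.

If $\xv_2$ and $\zv_2$ are confusable for $G_2$, then $(\xv_1^*,\xv_2)$ and
$(\xv_1^*,\zv_2)$ are confusable for $G$. Thus $\phi(\xv_1^*,\cdot)$ is a
$(b,1)$ coloring of $\Gamma_{\tv_2}(G_2)$.

With $\alpha=1-(\log b)/r\in[0,1]$, the two colorings give
\begin{align*}
\log\chi_f(\Gamma_{\tv_1}(G_1))&\le\alpha r,\\
\log\chi_f(\Gamma_{\tv_2}(G_2))&\le(1-\alpha)r.
\end{align*}
Therefore $\tv_1/r\in\alpha\Cr_1$ and $\tv_2/r\in(1-\alpha)\Cr_2$. Each
inclusion follows from Theorem~\ref{thm:main} if the length tuple is
nonzero, and is trivial otherwise.
\end{IEEEproof}

The sets $L(\xv_1)$ are those of the classical correspondence between
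colorings of lexicographic products and $b$-fold colorings; see
Stahl~\cite{Stahl}. The choice of $\xv_1^*$ is a counting version of the
choice in~\cite{TSG}, where the conditional entropy of the index is
minimized.

The remaining case needs only the definition of a code. The sum of indices
used below is the usual coloring of a Cartesian product~\cite{Sabidussi},
which also underlies the proof in~\cite{AK}.

\begin{theorem}[{Arbabjolfaei and Kim~\cite[Th.~3]{AK}}]
\label{thm:complete}
Suppose that $G$ contains all edges between $G_1$ and $G_2$, in both
directions. Then $\Cr=\Cr_1\times\Cr_2$.
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Given codes for $G_1$ and $G_2$, repeat each so that
their encoders $\phi_1$ and $\phi_2$ have a common output length; the rates
do not change. Broadcast the bitwise sum
$\phi_1(\xv_1)\oplus\phi_2(\xv_2)$. Each receiver knows all messages of the
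other part, so it can cancel that part's index and decode its own.

\emph{Converse.} Fixing $\xv_2$ turns a $(\tv,r)$ code for $G$ into a
$(\tv_1,r)$ code for $G_1$, and fixing $\xv_1$ gives a $(\tv_2,r)$ code for
$G_2$. Taking closures in both directions finishes the proof.
\end{IEEEproof}

\end{document}
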